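# A short proof of FDR control and near-optimal power in the noisy stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rebafka, Roquain and Villers proved that their plug-in procedure for testing paired null hypotheses controls the false discovery rate and attains the power of an oracle, up to explicit remainder terms. We give a short, elementary proof of this theorem. The threshold is located by a sign change of the linearized error constraint, and all sampling fluctuations are controlled by one variance computation for a histogram. No exponential inequality or result on empirical processes is used. The argument also gives more: two of the three Lipschitz assumptions are unnecessary, the logarithm disappears from the rate, and the false discovery proportion itself converges to the nominal level.

**Keywords and phrases:** Multiple hypothesis testing, stochastic block model, false discovery rate, plug-in procedure, convergence rate.

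## 1. Introduction

### 1.1. Context

In the noisy stochastic block model (NSBM), a score is observed for each pair among $n$ individuals, and one has to decide which pairs are edges of a hidden graph. Rebafka, Roquain and Villers [9] estimate the parameter and the blocks, and then apply the rule that would be optimal if these estimates were exact.

Their main result [9, Theorems 7 and 8] quantifies the cost of this substitution. Suppose that, outside an event of probability $\eta$, the blocks are recovered and the parameter is estimated within $\varepsilon_n\ge\sqrt{(\log n)/n}$. Then the false discovery rate (FDR) exceeds the nominal level $\alpha$ by at most $C\varepsilon_n+\eta$, and the true discovery rate (TDR) falls short of the oracle's by at most the same amount.

The proof in [9, Appendices C.1–C.4] rests on six lemmas. It inverts the marginal FDR curve and follows the estimation error through three moduli of continuity. It also establishes uniform concentration for a ratio of empirical processes, using the Dvoretzky–Kiefer–Wolfowitz inequality and Hoeffding's inequalities for sums and for $U$-statistics.

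### 1.2. Intuition of the new proof

Three observations replace these steps.

First, the estimated threshold need not be close to the oracle threshold. If $\ell$ is the posterior probability of the null, the oracle threshold is a zero of $H(t)=\mathbb E[(\ell-\alpha)\mathbb 1\{\ell\le t\}]$. The estimated threshold is a zero of a perturbation of $H$, hence an approximate zero of $H$. Between the two thresholds, $\ell-\alpha$ is bounded away from zero. So little probability lies between them, whatever their distance.

Second, the false discovery proportion solves a linear equation whose coefficients are the numbers of false and true discoveries. Perturbing this equation requires no control of a random denominator.

Third, there are about $n^2/2$ observations, while the target accuracy is only $n^{-1/2}$. We can therefore afford a histogram with $O(n)$ bins and simply add up the errors of all the bins. This handles every rejection region at once.

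### 1.3. Contributions and organization of the paper

Section 2 recalls the model and the procedure. Section 3 states the consistency and rate theorems, in forms that contain [9, Theorems 7 and 8]. Appendix A proves them from first principles. Appendix B checks that the same argument yields the finite-sample bounds [9, Theorems 10 and 11], so that nothing is lost by the simplification.

### 1.4. Related works

The model, the procedure and the theorem are due to [9], building on local FDR values [5], $q$-values [10] and the oracle theory of Sun and Cai [11, 12]. We know of no other proof of the theorem. The closest analysis is that of Marandon et al. [7] for clustering with abstention. It uses techniques similar to those of [9], and also assumes Lipschitz conditions on the distribution function of the statistic and on the oracle threshold.

Our ingredients have classical origins. The reduction to the event of accurate estimation is taken from [9]. The linear form of the marginal FDR constraint, and the comparison of $1-\ell$ with $\ell-\alpha$, are standard in proofs of oracle optimality, see [2] and [9, Appendix C.5]. Here they are applied to the plug-in rule. Our handling of the ratio is familiar from self-normalized importance sampling [1]. The histogram lemma combines the quantile grid of the Glivenko–Cantelli theorem [13, Chapter 19], the usual $L^1$ bound for histograms [4], and Hoeffding's count of overlapping pairs [6]. A general empirical process theory for exchangeable arrays is developed in [3], but we do not need it.

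## 2. Multiple testing framework

### 2.1. Setting

Let $n\ge2$, $\mathcal A=\{(i,j):1\le i<j\le n\}$ and $m=n(n-1)/2$. The NSBM with $Q$ blocks has parameter $\theta=(\pi,w,\nu_0,\nu)\in\Theta$, where $\pi_q,w_{q,r}\in(0,1)$ and the arrays $w,\nu$ are symmetric. Under $\mathbb P_\theta$:

- the labels $Z_1,\dots,Z_n\in\{1,\dots,Q\}$ are i.i.d. with law $\pi$;
- given $Z$, the $A_{i,j}$, $(i,j)\in\mathcal A$, are independent Bernoulli variables with means $w_{Z_i,Z_j}$;
- given $(Z,A)$, the $X_{i,j}$ are independent, with Lebesgue density $g_{0,\nu_0}$ if $A_{i,j}=0$ and $g_{\nu_{Z_i,Z_j}}$ if $A_{i,j}=1$.

Only $X$ is observed, and the null hypothesis for the pair $(i,j)$ is $A_{i,j}=0$. For a permutation $\sigma$ of the blocks, $\theta^\sigma\in\Theta$ denotes the relabelled parameter, with entries $\pi_{\sigma(q)}$, $w_{\sigma(q),\sigma(r)}$, $\nu_0$, $\nu_{\sigma(q),\sigma(r)}$. The true parameter is $\theta^*$, and $\mathbb P,\mathbb E$ refer to it. We set $e_\delta=\mathbb P(A_{1,2}=\delta)$ for $\delta\in\{0,1\}$, and use the convention $0/0=0$.

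### 2.2. Criteria

For a procedure $\varphi\in\{0,1\}^{\mathcal A}$, where $1$ stands for a rejection, let

$$
\mathrm{FDP}(\varphi)=\frac{\sum_{\mathcal A}(1-A_{i,j})\varphi_{i,j}}{\sum_{\mathcal A}\varphi_{i,j}},\qquad
\mathrm{FDR}(\varphi)=\mathbb E[\mathrm{FDP}(\varphi)],\qquad
\mathrm{TDR}(\varphi)=\frac{\mathbb E\sum_{\mathcal A}A_{i,j}\varphi_{i,j}}{me_1}.
$$

The marginal FDR is obtained by taking expectations separately in the numerator and denominator of the FDP.

### 2.3. Oracle and data-driven procedures

Define

$$
\boldsymbol\ell(x,q,r,\theta)=\frac{(1-w_{q,r})g_{0,\nu_0}(x)}{(1-w_{q,r})g_{0,\nu_0}(x)+w_{q,r}g_{\nu_{q,r}}(x)},\qquad
\ell_\theta=\boldsymbol\ell(X_{1,2},Z_1,Z_2,\theta).
$$

By Bayes' formula, $\ell_\theta=\mathbb P_\theta(A_{1,2}=0\mid X,Z)$. For $t\in[0,1]$ and $\theta,\theta'\in\Theta$, put

$$
L_\delta(t,q,r;\theta',\theta)=\mathbb P_{\theta'}(\ell_\theta\le t\mid Z_1=q,\ Z_2=r,\ A_{1,2}=\delta),
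$$

$$
F_\delta(t;\theta',\theta)=\mathbb P_{\theta'}(A_{1,2}=\delta,\ \ell_\theta\le t)
=\sum_{q,r}\pi'_q\pi'_r(w'_{q,r})^\delta(1-w'_{q,r})^{1-\delta}L_\delta(t,q,r;\theta',\theta).\tag{1}
$$

Under $\mathbb P_\theta$, rejecting the $\ell$-values that are at most $t$ has marginal FDR

$$
\mathrm{MFDR}_\theta(t)=\frac{F_0(t;\theta,\theta)}{F_0(t;\theta,\theta)+F_1(t;\theta,\theta)}.
$$

The procedure at level $\alpha$ associated with labels $z$ and parameter $\theta$ is

$$
\varphi_{i,j}(z,\theta)=\mathbb 1\{\mathrm{MFDR}_\theta(\boldsymbol\ell(X_{i,j},z_i,z_j,\theta))\le\alpha\}.
$$

The oracle is $\varphi^*=\varphi(Z,\theta^*)$. The data-driven procedure, called $\varphi^{\rm New}$ in [9], is $\widehat\varphi=\varphi(\widehat Z,\widehat\theta)$, for an arbitrary clustering $\widehat Z$ and estimator $\widehat\theta\in\Theta$.

## 3. Theoretical properties of the data-driven procedure

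### 3.1. Assumptions and notation

Let $T_\theta(y)=\sup\{t\in[0,1]:\mathrm{MFDR}_\theta(t)\le y\}$. At the true parameter, we abbreviate

$$
\ell=\ell_{\theta^*},\quad F_\delta(t)=F_\delta(t;\theta^*,\theta^*),\quad F=F_0+F_1,\quad f=\mathrm{MFDR}_{\theta^*},\quad T=T_{\theta^*}.
$$

Throughout, $\alpha\in(\alpha_c,e_0)$, where $\alpha_c=\inf\{t:F(t)>0\}$. In [9], the critical level is defined as the right limit of $f$ at this point. The two definitions agree, because $f(t)=\mathbb E[\ell\mid\ell\le t]\in[\alpha_c,t]$ for $t>\alpha_c$.

**Assumption 1** (Continuity)**.** Each map $(t,\theta',\theta)\mapsto L_\delta(t,q,r;\theta',\theta)$ is continuous on $[0,1]\times\Theta^2$.

**Assumption 2** (Low complexity)**.** There is an integer $M\ge1$ such that every set $\{x:\boldsymbol\ell(x,q,r,\theta)\le t\}$ is a union of at most $M$ intervals, up to a $\mathbb P$-null set of observations that does not depend on $(\theta,t)$.

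For a compact interval $\mathcal K\subset[(\alpha_c+\alpha)/2,(\alpha+e_0)/2]$ containing $\alpha$ in its interior, let

$$
\mathcal W(\varepsilon)=\sup\big|L_\delta(t,q,r;\theta',\theta)-L_\delta(t,q,r;\theta^*,\theta^*)\big|,
$$

where the supremum is over all $\delta,q,r$, all $t\in T(\mathcal K)$, and all $\theta,\theta'$ within $\varepsilon$ of $\theta^*$ for $\|\cdot\|_\infty$.

**Assumption 3** (Lipschitz condition in the parameter)**.** For some such $\mathcal K$ and some constant $C_0$, we have $\mathcal W(\varepsilon)\le C_0\varepsilon$ for all $\varepsilon>0$.

**Remark 1.** These are, respectively, the first half of Assumption 3, Assumption 4 and Assumption 5(i) of [9]. We have spelled out two conventions on which the proof in [9] also relies. The null set is common to all $(\theta,t)$, as needed in its Lemma 5, and $\alpha$ is interior to $\mathcal K$, as needed in its Lemma 3. The exclusion of $\theta^*$ from the supremum in [9, Assumption 5(i)] is immaterial: use continuity if $\theta^*$ is not isolated in $\Theta$, and note that $\mathcal W$ vanishes near $0$ otherwise.

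Finally, let $\mathcal E_\varepsilon$ be the event that some permutation $\sigma$ satisfies both $\widehat Z=\sigma(Z)$ and $\|\widehat\theta^\sigma-\theta^*\|_\infty\le\varepsilon$. The risk probability is $\eta_n(\varepsilon)=1-\mathbb P(\mathcal E_\varepsilon)$.

### 3.2. Results

In both theorems, $\theta^*$ does not depend on $n$.

**Theorem 4** (Consistency)**.** *Under Assumptions 1 and 2, if $\eta_n(\varepsilon)\to0$ for every $\varepsilon>0$, then*

$$
\lim_n\mathbb E|\mathrm{FDP}(\widehat\varphi)-\alpha|=0,\qquad
\liminf_n\{\mathrm{TDR}(\widehat\varphi)-\mathrm{TDR}(\varphi^*)\}\ge0.
$$

**Theorem 5** (Convergence rate)**.** *Under Assumptions 1, 2 and 3, there is a constant $C=C(\theta^*,\alpha,\mathcal K,C_0,M)$ such that, for all $n\ge2$ and $\varepsilon>0$,*

$$
\mathbb E|\mathrm{FDP}(\widehat\varphi)-\alpha|\le C(\varepsilon+n^{-1/2})+\eta_n(\varepsilon),
$$

$$
\mathrm{TDR}(\varphi^*)-\mathrm{TDR}(\widehat\varphi)\le C(\varepsilon+n^{-1/2})+\eta_n(\varepsilon).
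$$

Since $\mathrm{FDR}(\widehat\varphi)-\alpha\le\mathbb E|\mathrm{FDP}(\widehat\varphi)-\alpha|$, Theorem 4 implies [9, Theorem 7]. Theorem 5 implies [9, Theorem 8] upon taking $n\ge3$ and $\varepsilon=\varepsilon_n\ge\sqrt{(\log n)/n}$.

The power bound of [9] additionally assumes Lipschitz conditions on $t\mapsto L_1$ and on $T$, namely its Assumption 5(ii) and (iii). Neither is needed here. In particular, the exceptional set of levels $\alpha$ in the Gaussian case [9, Example 2], which came from the condition on $T$, can be dropped.

## 4. Conclusion and discussion

The guarantees of the plug-in procedure follow from a sign change and a second moment bound. As in [9], they are expressed through $\eta_n$, and bounding this probability for a given estimator is a separate question. Also as in [9], the benchmark is the most powerful procedure under a marginal FDR constraint. The optimum under an FDR constraint can be different, already in the two-group model [8].

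## Appendix A: Proofs for Section 3

Section A.1 states a finite-sample bound and deduces Theorems 4 and 5 from it. Section A.2 proves the bound, and Section A.3 contains the two lemmas used. Assumptions 1 and 2 are in force throughout.

### A.1. A more general result

For $y\in[0,1]$, conditioning on $(X,Z)$ gives

$$
(1-y)F_0(t;\theta,\theta)-yF_1(t;\theta,\theta)=\mathbb E_\theta[(\ell_\theta-y)\mathbb 1\{\ell_\theta\le t\}].\tag{2}
$$

This function of $t$ is continuous, nonpositive on $[0,y]$ and nondecreasing on $[y,1]$. It is nonpositive exactly when $\mathrm{MFDR}_\theta(t)\le y$. Hence

$$
\mathrm{MFDR}_\theta(t)\le y\iff t\le T_\theta(y).\tag{3}
$$

In particular, $\mathrm{MFDR}_\theta$ is nondecreasing, and $\varphi(z,\theta)$ rejects the $\ell$-values that are at most $T_\theta(\alpha)$.

Denote by $H_\theta(t)$ the quantity (2) for $y=\alpha$, and let $H=H_{\theta^*}$. The condition $\alpha_c<\alpha<e_0$ says that $H(\alpha)<0<H(1)$. By continuity, there are $a,b$ with

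$$
\alpha<a<b\le1,\qquad h:=\min\{-H(a),H(b)\}>0.\tag{4}
$$

For any such pair, we have $F(a)>0$, and we set

$$
\omega(\varepsilon)=\sup|F_\delta(t;\theta',\theta)-F_\delta(t)|,\qquad \rho_n=\frac{2Q}{\sqrt n}+\frac{2M}{n},
$$

where the supremum is over $\delta\in\{0,1\}$, $t\in[a,b]$, and $\theta,\theta'$ within $\varepsilon$ of $\theta^*$.

**Theorem 6.** *Let $a,b$ satisfy (4). For all $n\ge2$ and all $\varepsilon>0$ with $\omega(\varepsilon)<h$,*

$$
\mathbb E|\mathrm{FDP}(\widehat\varphi)-\alpha|\le\frac{\rho_n+2\omega(\varepsilon)}{F(a)}+\eta_n(\varepsilon),\tag{5}
$$

$$
\mathrm{TDR}(\varphi^*)-\mathrm{TDR}(\widehat\varphi)\le\frac1{e_1}\Big(\rho_n+\frac{1-\alpha}{a-\alpha}\,\omega(\varepsilon)\Big)+\eta_n(\varepsilon).\tag{6}
$$

*Proof of Theorem 4.* By Assumption 1 and compactness of $[a,b]$, we have $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Let $n\to\infty$ and then $\varepsilon\to0$ in (5) and (6). □

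*Proof of Theorem 5.* By Lemma 2, we can choose $a,b$ so that $\omega(\varepsilon)\le(C_0+3Q^2)\varepsilon$. If this upper bound is less than $h$, apply Theorem 6. Otherwise both claims are trivial for $C\ge(C_0+3Q^2)/h$, since their left-hand sides are at most $1$. □

### A.2. Proving Theorem 6

Write $\omega=\omega(\varepsilon)$ and $t^*=T(\alpha)$. On $\mathcal E_\varepsilon$, we have $\widehat\varphi=\varphi(Z,\theta)$, where $\theta=\widehat\theta^\sigma$ is within $\varepsilon$ of $\theta^*$. Let $\tau=T_\theta(\alpha)$ be its threshold.

*Step 1: the threshold and the counts.* On $\mathcal E_\varepsilon$, we have $|H_\theta-H|\le\omega<h$ on $[a,b]$, so $H_\theta(a)<0<H_\theta(b)$. Since $H_\theta$ is continuous and $\{H_\theta\le0\}=[0,\tau]$, it follows that $H_\theta(\tau)=0$ and

$$
\tau\in[a,b],\qquad |H(\tau)|\le\omega.\tag{7}
$$

In the same way, $t^*\in[a,b]$ and $H(t^*)=0$.

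Let $\widehat F_\delta=m^{-1}\sum_{\mathcal A}\mathbb 1\{A_{i,j}=\delta\}\widehat\varphi_{i,j}$. Lemma 1 provides a variable $D\ge0$ with $\mathbb ED\le\rho_n$ that bounds the sampling error of all regions in Assumption 2 simultaneously. Thus, almost surely on $\mathcal E_\varepsilon$, we have $|\widehat F_\delta-F_\delta(\tau;\theta^*,\theta)|\le D$, and so

$$
|\widehat F_\delta-F_\delta(\tau)|\le D+\omega,\qquad\delta\in\{0,1\}.\tag{8}
$$

*Step 2: false discoveries.* The number $\gamma=\mathrm{FDP}(\widehat\varphi)\in[0,1]$ satisfies $(1-\gamma)\widehat F_0-\gamma\widehat F_1=0$, even if nothing is rejected. On $\mathcal E_\varepsilon$, (8) therefore gives

$$
|F_0(\tau)-\gamma F(\tau)|=|(1-\gamma)F_0(\tau)-\gamma F_1(\tau)|\le D+\omega,
$$

while (7) reads $|F_0(\tau)-\alpha F(\tau)|\le\omega$. Subtracting, and using $F(\tau)\ge F(a)$, we get

$$
|\gamma-\alpha|\,F(a)\le D+2\omega.
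$$

Outside $\mathcal E_\varepsilon$, we use $|\gamma-\alpha|\le1$. Taking expectations proves (5).

*Step 3: true discoveries.* Let $\lambda=(1-a)/(a-\alpha)$, so that $1-\ell\le\lambda(\ell-\alpha)$ whenever $\ell\ge a$. For $t\in[a,t^*]$,

$$
F_1(t^*)-F_1(t)=\mathbb E[(1-\ell)\mathbb 1\{t<\ell\le t^*\}]\le\lambda\{H(t^*)-H(t)\}=\lambda|H(t)|.\tag{9}
$$

For $t>t^*$, the left-hand side is nonpositive, so it is again at most $\lambda|H(t)|$. Combining this with (7) and (8), we obtain, almost surely,

$$
\widehat F_1\ge F_1(t^*)\mathbb 1_{\mathcal E_\varepsilon}-D-(1+\lambda)\omega.
$$

Now $\mathbb E\widehat F_1=e_1\mathrm{TDR}(\widehat\varphi)$, $F_1(t^*)=e_1\mathrm{TDR}(\varphi^*)\le e_1$ and $1+\lambda=(1-\alpha)/(a-\alpha)$. Taking expectations proves (6). □

### A.3. Lemmas

Let $P$ be the common law of the variables $Y_{i,j}=(Z_i,Z_j,A_{i,j},X_{i,j})$, $(i,j)\in\mathcal A$, and let $\widehat P$ be their empirical measure. We call $c=(q,r,\delta)$ a *type*. There are $2Q^2$ types, with probabilities $p_c$ summing to $1$.

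**Lemma 1** (Histogram bound)**.** *There is a random variable $D\ge0$ with $\mathbb ED\le\rho_n$ such that $|\widehat P(R)-P(R)|\le D$ for every set $R$ whose sections $\{x:(c,x)\in R\}$ are unions of at most $M$ intervals.*

*Proof.* Given its type $c$, an observation has a density. We can thus partition $\mathbb R$ into $n$ intervals $I$ of conditional probability $1/n$ each. Call the sets $B=\{c\}\times I$ *bins*, and put

$$
\Delta=\frac12\sum_B|\widehat P(B)-P(B)|,\qquad D=\Delta+\frac{2M}n.
$$

As $P$ and $\widehat P$ are probability measures, they differ by at most $\Delta$ on any union of bins. Each section of $R$ has at most $2M$ boundary points, so at most $2M$ bins of each type meet both $R$ and its complement. Hence $R$ lies between two unions of bins whose $P$-probabilities differ by at most $\sum_c2Mp_c/n=2M/n$. This gives $|\widehat P(R)-P(R)|\le D$.

Fix a bin $B$ of type $c$. Each indicator $\mathbb 1\{Y_{i,j}\in B\}$ has variance at most $p_c/n$, and the indicators of disjoint pairs are independent. Each pair shares a node with $2(n-2)$ other pairs. Two such pairs both fall in $B$ with probability at most $p_c/n^2$, because their scores are independent given $(Z,A)$. Therefore

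$$
\operatorname{Var}\widehat P(B)\le\frac1m\Big(\frac{p_c}n+2(n-2)\frac{p_c}{n^2}\Big)\le\frac{6p_c}{n^3}.
$$

Since $\sum_c\sqrt{p_c}\le\sqrt2\,Q$ by the Cauchy–Schwarz inequality,

$$
\mathbb E\Delta\le\frac12\sum_cn\sqrt{\frac{6p_c}{n^3}}\le\frac{\sqrt3\,Q}{\sqrt n}.\qquad\square
$$

The second lemma only serves to match the form of Assumption 3, which is stated on $T(\mathcal K)$ rather than on an interval of thresholds.

**Lemma 2.** *There are $a,b\in T(\mathcal K)$ satisfying (4) for which $\omega(\varepsilon)\le\mathcal W(\varepsilon)+3Q^2\varepsilon$ for all $\varepsilon>0$.*

*Proof.* The function $f$ is continuous and nondecreasing on $[\alpha,1]$, with $f(\alpha)<\alpha<f(1)$. Choose $y_-<\alpha<y_+$ in $\mathcal K\cap(f(\alpha),f(1))$. For $y\in[y_-,y_+]$, we have $T(y)>\alpha$ and $f(T(y))=y$. As $H=(f-\alpha)F$, the points $a=T(y_-)$ and $b=T(y_+)$ satisfy (4).

Let $\theta,\theta'$ be within $\varepsilon$ of $\theta^*$. Each of the $Q^2$ weights in (1) is within $3\varepsilon$ of its true value, so

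$$
|F_\delta(t;\theta',\theta)-F_\delta(t)|\le\mathcal W(\varepsilon)+3Q^2\varepsilon\tag{10}
$$

holds on $T([y_-,y_+])$ and, by continuity, on its closure $S$.

Let $(u,v)$ be a component of $[a,b]\setminus S$, if there is one. Then $f(u)=f(v)$, since any $y$ strictly between these values would have $T(y)\in(u,v)$. By (2), it follows that $\mathbb E[(\ell-f(u))\mathbb 1\{u<\ell\le v\}]=0$. As $f(u)\le u$, this forces $\mathbb P(u<\ell\le v)=0$. So $F_\delta$ is constant on $[u,v]$, while $F_\delta(\cdot\,;\theta',\theta)$ is monotone. Hence (10) extends from $u$ and $v$ to the points between them. □

**Remark 2.** The last paragraph is unnecessary when $f$ is strictly increasing. This property is asserted in [9, Lemma 2], but it can fail. Take the null $\mathcal N(0,1)$, with $w_{q,r}=0.9$ and alternative $\mathcal N(0,4)$ within blocks, and $w_{q,r}=0.1$ and alternative $\mathcal N(0,1/4)$ between blocks. No $\ell$-value then lies in $(2/11,9/11)$, so $f$ is constant there. The proof above covers this case.

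## Appendix B: The finite-sample bounds of [9]

This appendix is not needed for Theorems 4 and 5. Fix $\mathcal K$ as in Section 3.1, and put

$$
\kappa=F\big(T((\alpha_c+\alpha)/2)\big)>0,\qquad d=\mathcal W(\varepsilon)+3Q^2\varepsilon,\qquad \upsilon=8d/\kappa,
$$

$$
G(x)=\mathrm e^{1-nx^2/(16Q^2)}+\mathrm e^{1-n^2x^2/(16M^2)}.
$$

**Proposition 1.** *Under Assumptions 1 and 2, for $\varepsilon$ below a positive constant depending on $(\theta^*,\alpha,\mathcal K)$, and for all $n\ge2$ and $x>0$,*

$$
\mathrm{FDR}(\widehat\varphi)\le\alpha+x+2d/\kappa+\eta_n(\varepsilon)+G(\kappa x),
$$

$$
e_1\{\mathrm{TDR}(\varphi^*)-\mathrm{TDR}(\widehat\varphi)\}\le x+d+\big[F_1(T(\alpha))-F_1(T(\alpha-\upsilon))\big]+e_1\eta_n(\varepsilon)+e_1G(x).
$$

By (1), the term in square brackets is at most the composition $\mathcal W_{T,\boldsymbol L_1}\circ\mathcal W_{\alpha,T}(\upsilon)$ of the moduli of $L_1$ and $T$ defined in [9, (40)–(41)]. Every other term is at most its counterpart in [9, Theorems 10 and 11], with $c_1=c_2=\mathrm e$ and $c_1'=c_2'=1/16$. Both theorems follow.

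*Proof.* Take $a,b$ from Lemma 2, so that $F(a)\ge\kappa$ and $\omega(\varepsilon)\le d$. By Assumption 1, $d<h$ and $\alpha-\upsilon\in\mathcal K$ for small $\varepsilon$. On $\mathcal E_\varepsilon$, (7) gives $f(\tau)\ge\alpha-d/\kappa>\alpha-\upsilon$, hence $\tau>T(\alpha-\upsilon)$ by (3). In Step 3, we may therefore bound $F_1(t^*)-F_1(\tau)$ by the term in square brackets instead of using (9).

It remains to rewrite $\rho_n$. For positive $s_1,s_2,x,\beta$,

$$
\min\{\beta,s_1+s_2\}\le x+\beta\sum_{k=1}^2\mathrm e^{1-x^2/(4s_k^2)},
$$

because either $x\ge s_1+s_2$, or $x<2s_k$ for some $k$. Apply this with $(s_1,s_2)=(2Q/\sqrt n,2M/n)$ and $\beta=e_1$ for the TDR bound, whose left-hand side is at most $e_1$. For the FDR bound, use (5), divide both $s_k$ by $\kappa$, and take $\beta=1$. □

**Remark 3.** For completeness, we recall the standard argument for the optimality of the oracle [2], [9, Theorem 6]. Let $\lambda^*=(1-t^*)/(t^*-\alpha)$, and let $\ell_{i,j}$ be the true $\ell$-values. The quantity $1-\ell_{i,j}-\lambda^*(\ell_{i,j}-\alpha)$ has the sign of $t^*-\ell_{i,j}$. Hence $\varphi^*$ maximizes

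$$
me_1\mathrm{TDR}(\varphi)-\lambda^*\,\mathbb E\sum_{\mathcal A}(\ell_{i,j}-\alpha)\varphi_{i,j}
$$

over all procedures based on $(X,Z)$. The last expectation is zero for $\varphi^*$ and nonpositive for any $\varphi$ with marginal FDR at most $\alpha$. Every such $\varphi$ thus satisfies $\mathrm{TDR}(\varphi)\le\mathrm{TDR}(\varphi^*)$.
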